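# Certified Decontamination of Mutually Contaminated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data with noisy labels are often cleaned by discarding suspicious examples. We ask what can be guaranteed about the examples that remain when there are no clean labels and the noise proportions are unknown. For mutual contamination models with a recoverable mixing matrix, we give a closed-form upper confidence bound on the number of wrong labels retained. It holds at every sample size and for arbitrary class distributions, so the model need not be identifiable. For equal sample sizes, a suitably tuned bound is optimal at each distribution, up to a logarithmic factor in the sample size and sampling fluctuations. On countably generated spaces, one procedure without tuning asymptotically retains as much data as any valid procedure, at every target error level except possibly one. For jointly irreducible classes we find the exact cost of a guarantee: the best purity that can be certified in class $\ell$ is the oracle purity divided by $\Pi_{\ell\ell}(\Pi^{-1})_{\ell\ell}$. We also bound the number of verified labels needed to go beyond this limit.

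## 1 Introduction

Consider $L\ge2$ unknown class distributions $P_1,\dots,P_L$ on a measurable space $\mathcal X$, and an unknown row-stochastic matrix $\Pi=(\pi_{jl})$. We observe independent samples

$$X^j_1,\dots,X^j_{n_j}\ \overset{iid}{\sim}\ F_j=\sum_{l=1}^L\pi_{jl}P_l,\qquad j=1,\dots,L. \tag{1}$$

Each $X^j_i$ has a hidden true label $Y^j_i$, namely the component it was drawn from. It is mislabeled if $Y^j_i\ne j$.

Blanchard and Scott (2014) showed that this model can be consistently decontaminated when $\Pi$ is *recoverable* and the $P_l$ are *jointly irreducible*. However, joint irreducibility may be witnessed only by events of arbitrarily small probability. A user with a finite sample therefore cannot tell whether decontamination has succeeded.

This paper studies decontamination with a guarantee. We seek a subset of a sample together with a number $U$, computed from the noisy data, such that with high probability at most $U$ of the retained labels are wrong. We assume recoverability and make no assumption on the $P_l$. The results are as follows, with equal sample sizes in all achievability statements after the first.

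1. There is a closed-form bound $U$ that is valid at every sample size (Theorem 1).
2. The best possible bound is described by a curve $\Gamma_t$ that depends only on the observable distributions. No valid procedure does essentially better than this curve (Theorem 2). Our bound reaches it, up to a logarithmic factor in the sample size and sampling fluctuations, when tuned with accurate pilot estimates (Theorem 3). On countably generated spaces, a version without pilots has asymptotically optimal yield at every target level except possibly one (Theorem 4).
3. Let $r=1-1/(\pi_{11}(\Pi^{-1})_{11})$. For jointly irreducible classes, the best certifiable purity in class 1 is exactly $1-r$ times that of an oracle who knows the model (Theorem 5). The loss vanishes exactly when no other class both contaminates class 1 and is contaminated by it.
4. With $k$ verified labels and confidence $1-\delta$, error rates below $r(1-\delta^{1/k})$ cannot be reliably certified for large selections. Given a perfect classifier, this threshold is exact for two classes. It is within a factor $1/(1-\rho)$ of the truth for uniform noise of level $\rho$ (Theorem 6).

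For illustration, take ten classes with disjoint supports, 20% uniform noise, and large samples. With no clean labels, every error rate above $r\approx0.57\%$ can be certified, and no rate below it. To certify $0.1\%$ at 95% confidence, given a perfect classifier, 20 verified labels suffice and 16 are necessary. A direct random inspection of the retained examples needs about 3000.

### 1.1 Related work

The residue representation in Section 2 is due to Blanchard and Scott (2014); see also Katz-Samuels et al. (2019). Their estimator of the multi-sample mixture proportion $\kappa^*$ is an upper confidence bound, and so it bounds the noise in a *whole* sample. That case is the right endpoint of our curve. The one-sided nature of inference on such quantities was established by Blanchard et al. (2010), in the spirit of Donoho (1988).

Later work on estimating the noise obtains rates under anchor sets (Scott, 2015), or identifiability under scattering conditions (Li et al., 2021). The finite-sample bounds of de Juan et al. (2026) contain a bias term involving the best false discovery rate on clean data. These guarantees depend on properties of the clean distribution that the user does not observe.

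Sample selection methods include confident learning (Northcutt et al., 2021) and the cross-validation scheme of Chen et al. (2019), whose precision is expressed through the unknown noise matrix. Closest in aim is Knockoffs-SPR (Wang et al., 2023), which controls the expected fraction of wrong labels retained within a linear regression framework. Conformal novelty detection is distribution-free but uses a clean reference sample (Marandon et al., 2024). Bashari et al. (2025) analyze its type I error with a contaminated reference and a labeling budget. Yu et al. (2026) correct conformal selection for noisy responses using additional information on the noise. We know of no earlier determination of the optimal certifiable purity in model (1).

Several of our tools have precedents. Other samples serve as decoys, as in Elias and Gygi (2007). Hidden errors are bounded by visible disagreements, as in Dasgupta et al. (2001). False discoveries are bounded through exponential moments, as in Katsevich and Ramdas (2020). The use of Hellinger distance and convex duality to match upper and lower bounds follows Donoho and Liu (1991) and Goldenshluger et al. (2015). The Markov chain interpretation of inverse M-matrices is classical (Dellacherie et al., 2014).

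### 1.2 Outline

Section 2 states the problem. Section 3 constructs the certificates and proves their finite-sample optimality. Section 4 treats optimal yield, the cost of certification, and verified labels. Proofs for Sections 3 and 4 are in the appendices.

## 2 Recoverable noise and certified selections

We use the two conditions of Blanchard and Scott (2014) in the following equivalent forms.

* $\Pi$ is **recoverable** if $B=\Pi^{-1}$ exists and has nonpositive off-diagonal entries.
* $P_1,\dots,P_L$ are **jointly irreducible** if $\sum_l a_lP_l$ is a nonnegative measure only when all $a_l\ge0$.

For $L=2$, recoverability means $\pi_{12}+\pi_{21}<1$. For general $L$ it covers uniform noise of level $\rho<1-1/L$, where $\pi_{jj}=1-\rho$ and $\pi_{jl}=\rho/(L-1)$ for $l\ne j$.

We clean sample 1, the other samples being treated in the same way. Write $F\varphi=\int\varphi\,dF$, and define

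$$\Delta=\Big\{\nu=(\nu_2,\dots,\nu_L):\nu_j\ge0,\ \sum_j\nu_j\le1\Big\},\qquad F_\nu=\sum_{j\ge2}\nu_jF_j,\qquad Q=\sum_{l\ge2}\pi_{1l}P_l .$$

Thus $Q$ is the mislabeled part of $F_1$.

Let $\Pi$ be recoverable. The rows of $B$ sum to one, so $B_{jj}\ge1$. Set $K_{jl}=-B_{jl}/B_{jj}$ for $l\ne j$, $K_{jj}=0$, and $\kappa_j=\sum_lK_{jl}=1-1/B_{jj}<1$. Then

$$\Pi=(I-K)^{-1}\,\mathrm{diag}(1-\kappa_j). \tag{2}$$

The *contamination chain* jumps from $j$ to $l$ with probability $K_{jl}$, and stops at $j$ with probability $1-\kappa_j$. By (2), $\pi_{jl}$ is the probability that the chain started at $j$ stops at $l$. Let $r$ be the probability that the chain started at 1 returns to 1, and let $\nu^*=(K_{12},\dots,K_{1L})\in\Delta$.

**Lemma 1.** *Let $\Pi$ be recoverable.*

*(a) We have $r=1-1/(\pi_{11}B_{11})$. Moreover, $r>0$ if and only if $\pi_{1j}\pi_{j1}>0$ for some $j\ne1$.*

*(b) We have $Q=\sum_{j\ge2}\nu^*_j\sum_{l\ge2}\pi_{jl}P_l$ and $F_{\nu^*}=Q+r(F_1-Q)$. In particular,*

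$$Q\le F_{\nu^*}\le F_1. \tag{3}$$

*Proof.* By (2), $\pi_{11}B_{11}$ is the expected number of visits to 1, which is $1/(1-r)$. Also, $\pi_{jl}>0$ exactly when $l$ can be reached from $j$. This gives (a).

Conditioning on the first step gives $\pi_{1l}=\sum_j\nu^*_j\pi_{jl}$ for $l\ge2$, and $\sum_j\nu^*_j\pi_{j1}=\pi_{11}-(1-\kappa_1)=r\pi_{11}$. Since $\pi_{11}P_1=F_1-Q$, (b) follows. ∎

For $S\subset\{1,\dots,n_1\}$, let $V(S)=\#\{i\in S:Y^1_i\ne1\}$. Fix $\delta\in(0,1)$. A procedure may use the observed samples and independent randomness.

**Definition.** A procedure returning $(S,U)$ with $U\ge0$ is a **certified selection** at level $\delta$ if $\mathbb P[V(S)>U]\le\delta$ for every recoverable $\Pi$ and all $P_1,\dots,P_L$. A procedure returning $S$ is **$(\alpha,\delta)$-pure** if $(S,\alpha|S|)$ is a certified selection at level $\delta$.

## 3 Certificates

### 3.1 A closed-form bound

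Let $c_j=n_1/n_j$. Choose measurable functions $\varphi:\mathcal X\to[0,1]$ and $h:\mathcal X\to[0,1)$, and a number $s>0$ with $sc_j<1$ for all $j\ge2$. These may be produced by any algorithm run on independent data. Put each index $i$ in $S$ independently with probability $\varphi(X^1_i)$. Define

$$E_1=\prod_{i=1}^{n_1}\big(1-h(X^1_i)\big),\qquad E_j=\prod_{i=1}^{n_j}\big(1+c_j(h-s\varphi)(X^j_i)\big)\quad(j\ge2),$$

$$W=E_1\min(1,E_2,\dots,E_L),\qquad U=\frac{\log\big(1/(\delta W)\big)}{\log(1+s)}. \tag{4}$$

**Theorem 1.** *For all sample sizes and every such $(\varphi,h,s)$, the pair $(S,U)$ is a certified selection at level $\delta$.*

To interpret (4), take equal sample sizes, $h=sg$ and small $s$. To first order,

$$U\approx\sum_ig(X^1_i)+\max_{j\ge2}\Big(\sum_i(\varphi-g)(X^j_i)\Big)_++\frac{\log(1/\delta)}s .$$

With $g=0$, this counts the examples that the rule would accept from the most threatening other sample. A nonzero $g$ improves on this count. It weights regions where the other samples are common and sample 1 is rare, which shows that only a small part of each $F_j$ fits inside $F_1$.

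### 3.2 The certification curve

Lower-case letters denote densities with respect to a common dominating measure, and $\|\cdot\|$ is the corresponding $L^2$ norm. The Hellinger distance is $H(F,G)=\|\sqrt f-\sqrt g\|$. For $t\ge0$, let

$$d(\nu)=\big\|(\sqrt{f_\nu}-\sqrt{f_1})_+\big\|,\qquad N_t=\{\nu\in\Delta:d(\nu)^2\le t\}.$$

Thus $N_0=\{\nu\in\Delta:F_\nu\le F_1\}$. For $y\in[0,1]$, define

$$u_t(\varphi)=\max_{\nu\in N_t}F_\nu\varphi,\qquad \Gamma_t(y)=\min\{u_t(\varphi):0\le\varphi\le1,\ F_1\varphi\ge y\}. \tag{5}$$

Here $y$ is the fraction of sample 1 to be retained. At $y=1$ we recover $\Gamma_0(1)=\max_{\nu\in N_0}\sum_j\nu_j=\kappa^*(F_1\,|\,F_2,\dots,F_L)$.

**Lemma 2.** *The extrema in (5) are attained, and some $\nu\in N_t$ satisfies $F_\nu\varphi\ge\Gamma_t(y)$ for all feasible $\varphi$. The function $\Gamma_0$ is convex with $\Gamma_0(0)=0$. For each $\varphi$, $u_t(\varphi)\downarrow u_0(\varphi)$ as $t\downarrow0$.*

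### 3.3 Matching bounds

From now on $n_1=\dots=n_L=n$. The first result applies to every valid procedure, at every distribution.

**Theorem 2.** *Let $(S,U)$ be any certified selection at level $\delta$. For all $F_1,\dots,F_L$, $y\in(0,1]$, $t\ge0$ and $z>0$,*

$$\mathbb P\Big[\,|S|\ge ny+z\sqrt{ny}\ \text{ and }\ \sqrt U<\sqrt{n\Gamma_t(y)}-\sqrt{nt}-2z\Big]\le\delta+\sqrt{nt}+\frac3{z^2}.$$

**Theorem 3.** *Let $\hat F_1,\dots,\hat F_L$ be fixed pilot distributions with $H^2(\hat F_j,F_j)\le\varepsilon$ for all $j$. Let $y\in(0,1]$ and $\beta\in(0,1)$, and set*

$$\tau=4\varepsilon+\frac1n\log\frac L{\delta\beta}.$$

*There is a triple $(\varphi,h,s)$, depending only on the pilots and on $(y,\varepsilon,\tau)$, such that $\sqrt{F_1\varphi}\ge\sqrt y-2\sqrt\varepsilon$ and the bound (4) satisfies*

$$\mathbb P\Big[\sqrt{U/n}\le\sqrt{\Gamma_{25\tau}(y)}+4\sqrt\tau\Big]\ge1-\beta .$$

To compare the two, take $t$ to be a small multiple of $1/n$ in Theorem 2 and $\varepsilon=0$ in Theorem 3. The lower and upper bounds then involve the same curve, at values of $t$ that differ by a factor $O(\log(L/\delta\beta))$. The remaining terms are $O(\sqrt\tau)$ on the scale of $\sqrt{U/n}$. No constant depends on $\mathcal X$, on the distributions, or on the conditioning of $\Pi$.

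The pilots may be estimated from independent noisy data. By Theorem 1, poor pilots can make $U$ large but cannot make it invalid.

## 4 Optimal decontamination

### 4.1 A procedure with optimal yield

For a target error rate $\alpha\in(0,1)$, define

$$y^*(\alpha)=\sup\{y\in[0,1]:\Gamma_0(y)\le\alpha y\},\qquad \alpha_0=\inf_{y>0}\frac{\Gamma_0(y)}y .$$

Note that $y^*(\alpha)=0$ for $\alpha<\alpha_0$.

Suppose the $\sigma$-algebra of $\mathcal X$ is generated by a countable algebra $\mathcal A$, as is the case for $\mathbb R^d$. Enumerate all triples $(\varphi_m,h_m,s_m)$, $m\ge1$, in which $\varphi_m$ and $h_m$ are $\mathcal A$-simple functions with rational values in $[0,1]$ and $[0,1/4]$ respectively, and $s_m\in(0,1/4]$ is rational.

For each $m\le n$, compute $(S_m,U_m)$ from (4) at level $\delta/(m(m+1))$. Let $\hat S$ be a largest $S_m$ satisfying $U_m\le\alpha|S_m|$, or the empty set if there is none.

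**Theorem 4.** *Let $F_1,\dots,F_L$ be arbitrary and let $\zeta>0$.*

*(a) On a countably generated space, $\hat S$ is $(\alpha,\delta)$-pure for every $n$. If $\alpha\ne\alpha_0$, then $\mathbb P[|\hat S|\ge n(y^*(\alpha)-\zeta)]\to1$.*

*(b) Every sequence of $(\alpha,\delta)$-pure procedures satisfies $\limsup_n\mathbb P[|S|\ge n(y^*(\alpha)+\zeta)]\le\delta$.*

### 4.2 The cost of a certificate

Suppose an oracle who knows $\Pi$ and the $P_l$ retains a fraction $y$ of sample 1. Its least possible mass of wrong labels is

$$\Gamma^{\rm or}(y)=\min\{Q\varphi:0\le\varphi\le1,\ F_1\varphi=y\}.$$

**Theorem 5.** *If $\Pi$ is recoverable, then $\alpha_0\ge r$. If in addition $P_1,\dots,P_L$ are jointly irreducible, then $\alpha_0=r$, and for all $y\in(0,1]$,*

$$1-\frac{\Gamma_0(y)}y=\frac1{\pi_{11}(\Pi^{-1})_{11}}\Big(1-\frac{\Gamma^{\rm or}(y)}y\Big). \tag{6}$$

For two classes, $r=\pi_{12}\pi_{21}/(\pi_{11}\pi_{22})$. For uniform noise of level $\rho$, one has $\nu^*_j=\rho/(L-1-\rho)$, and hence

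$$r=\frac{\rho^2}{(1-\rho)(L-1-\rho)} .$$

So for jointly irreducible classes and $\rho\le1/2$, uniform noise can be certifiably reduced from $\rho$ to order $\rho^2/L$, and no further.

The obstruction has a simple explanation. Some members of the other samples look exactly like class 1. They may be mislabeled members of class 1. They may also be correctly labeled look-alikes, in which case such look-alikes have leaked into sample 1 as well. The noisy data cannot exclude the second possibility.

**Remark.** Assuming joint irreducibility does not remove this obstruction. Suppose $\mathcal X$ contains $L$ distinct measurable points that are null for all $F_j$, which is automatic on $\mathbb R^d$. Then Theorems 2, 4(b) and 6(a) also hold for procedures required to be valid only on jointly irreducible models (Appendix B.4).

### 4.3 Verified labels and other noise matrices

A *$k$-query procedure* may also look up the true labels of at most $k$ observations, chosen adaptively from any of the samples. Certified selections and purity are defined as before. We set $\delta^{1/k}=0$ for $k=0$.

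Given a classifier with fixed decision regions $C_1,\dots,C_L$, let $q_{jl}=F_j(C_l)$. This is its confusion matrix against the *noisy* labels. Part (b) below covers two noise classes:

* recoverable matrices, for which we set $c=0$;
* all matrices with $\pi_{jj}\ge1/2$ for every $j$, for which we set $c=1/2$.

**Theorem 6.** *Fix $k\ge0$.*

*(a) Let $\Pi$ be recoverable, the $P_l$ arbitrary, and $\alpha<r$. For every sequence of $(\alpha,\delta)$-pure $k$-query procedures and every $m_n\to\infty$,*

$$\limsup_n\mathbb P[|S|\ge m_n]\le\delta\,(1-\alpha/r)^{-k}.$$

*(b) Let $S=\{i:X^1_i\in C_1\}$. For either noise class there is a $k$-query bound $U$ such that $\mathbb P[V(S)>U]\le\delta$ for every $n$, every $\Pi$ in the class, and all $P_l$. If $q_{jj}>c$ for all $j\ge2$, then*

$$U/n\le w+o_P(1),\qquad w=\sum_{j\ge2}\frac{q_{1j}q_{j1}}{q_{jj}-c}.$$

*If also $P_j(C_1)=0$ for all $j\ge2$, then $U/n\le w(1-\delta^{1/k})+o_P(1)$.*

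By (a), returning a growing set with probability tending to one requires $\alpha\ge r(1-\delta^{1/k})$. For recoverable noise and a perfect classifier, meaning $P_j(C_j)=1$ for all $j$, part (b) certifies every

$$\alpha>\bar r\,(1-\delta^{1/k}),\qquad \bar r=\sum_{j\ge2}\frac{\pi_{1j}\pi_{j1}}{\pi_{11}\pi_{jj}} .$$

We have $\bar r=r$ for two classes, and $\bar r\le r/(1-\rho)$ for uniform noise. This gives the figures in the introduction.

The procedure in (b) never inspects a retained example. It spends its queries on members of the *other* samples that the classifier assigns to class 1.

## 5 Discussion

Estimating the noise and certifying a cleaned sample have different limits. Under recoverable noise, certification needs no identifiability. On the other hand, even when $\Pi$ can be estimated consistently, certification loses the factor $1-r$.

Our optimality results are restricted to class-conditional, recoverable noise. For general matrices with diagonal at least $1/2$, Theorem 6(b) gives a bound that is quadratic in the off-diagonal confusions, but we do not claim that it is optimal. The enumeration in Section 4.1 establishes attainability and is not intended as an efficient algorithm. The exact value of a verified label for $L\ge3$ remains open.

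## A Proofs for Section 3

We use the minimax theorem of Sion (1958) in the following form. On a product of two compact convex sets, min and max commute for a function that is convex and lower semicontinuous in the minimized variable, and concave and upper semicontinuous in the maximized one.

Let $\mu=\sum_jF_j$. The functions with values in a fixed compact interval form a weakly compact convex subset of $L^2(\mu)$, on which each map $\varphi\mapsto F_j\varphi$ is weakly continuous.

### A.1 Proof of Theorem 1

Write $\nu=\nu^*$. A minimum is at most a weighted geometric mean. Giving weight $1-\sum_j\nu_j$ to the constant 1, we get $W\le E_1\prod_{j\ge2}E_j^{\nu_j}$. By Jensen's inequality, for $j\ge2$,

$$\mathbb E\,E_j^{\nu_j}\le\big(1+c_jF_j(h-s\varphi)\big)^{n_j\nu_j}\le\exp\big(n_1\nu_jF_j(h-s\varphi)\big).$$

Let $T_i$ indicate that $i\in S$ and $Y^1_i\neq1$, so that $\mathbb ET_i=Q\varphi$. Since $(1+sT_i)(1-h(X^1_i))\le1+sT_i-h(X^1_i)$, we have

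$$\mathbb E\big[(1+s)^{V(S)}E_1\big]\le\exp\big(n_1(sQ\varphi-F_1h)\big).$$

Independence of the samples and (3) now give

$$\mathbb E\big[(1+s)^{V(S)}W\big]\le\exp\big(n_1[\,s(Q-F_\nu)\varphi+(F_\nu-F_1)h\,]\big)\le1 .$$

The event $V(S)>U$ is the event $(1+s)^{V(S)}W>1/\delta$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

For $b\ge0$, the function $a\mapsto(\sqrt a-\sqrt b)_+^2$ is convex and nondecreasing. Hence $d^2$ is convex. It is continuous because

$$|d(\nu)-d(\nu')|\le\|\sqrt{f_\nu}-\sqrt{f_{\nu'}}\|\le\Big(\sum_j|\nu_j-\nu'_j|\Big)^{1/2}.$$

So $N_t$ is compact and convex, and it contains 0. The first assertion follows from compactness and the minimax theorem applied to $F_\nu\varphi$.

Convexity of $\Gamma_0$ follows from that of $u_0$, and $\varphi=0$ gives $\Gamma_0(0)=0$. Finally, as $t\downarrow0$, every limit point of maximizers in $u_t(\varphi)$ lies in $N_0$. This proves the last assertion. ∎

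### A.3 Proof of Theorem 2

We use the following fact. If $T$ is a sum of independent $[0,1]$-valued variables and $\mathbb ET=m$, then

$$\mathbb P[\sqrt T<\sqrt m-z]\le z^{-2}. \tag{7}$$

Indeed, the event is empty unless $z<\sqrt m$. In that case it implies $m-T>z\sqrt m$, and Chebyshev's inequality applies with $\mathrm{Var}\,T\le m$.

We may assume $nt<1$. Fix $\theta\in(0,1)$, and let $\nu$ be $\theta$ times the vector given by Lemma 2. Then $\nu\in N_t$, $\sum_j\nu_j<1$, and $F_\nu\varphi\ge\theta\Gamma_t(y)$ whenever $F_1\varphi\ge y$.

*An alternative model.* Let $Z=\int\max(f_1,f_\nu)\ge1$, and let $G$ have density $\max(f_1,f_\nu)/Z$. Put $\kappa=\sum_j\nu_j/Z<1$ and

$$P'_1=\frac{G-F_\nu/Z}{1-\kappa},\qquad P'_j=F_j\quad(j\ge2).$$

Let $\Pi'$ have first row $(1-\kappa,\nu/Z)$, and let its other rows be those of the identity. Its inverse has first row $(1,-\nu/Z)/(1-\kappa)$ and the same other rows, so $\Pi'$ is recoverable.

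The observed distributions in this model are $G,F_2,\dots,F_L$. Given the data, the members of sample 1 are mislabeled independently with probabilities $\eta(X^1_i)$, where $\eta=f_\nu/\max(f_1,f_\nu)$ and $0/0=0$.

The Hellinger affinity of $F_1$ and $G$ is

$$A=\frac{1+Z-d(\nu)^2}{2\sqrt Z}\ge1-\frac t2 .$$

Hence the total variation distance between $F_1^{\otimes n}$ and $G^{\otimes n}$ is at most $\sqrt{1-A^{2n}}\le\sqrt{nt}$.

Now draw the data from $F_1,\dots,F_L$ and run the procedure. Afterwards, attach conditionally independent marks $T_i\sim\mathrm{Bernoulli}(\eta(X^1_i))$. Validity in the alternative model implies

$$\mathbb P\Big[\sum_{i\in S}T_i>U\Big]\le\delta+\sqrt{nt}. \tag{8}$$

*Every large selection contains many marks.* Let $m(S)=\sum_{i\in S}\eta(X^1_i)$. Choose $\lambda$ and $\varphi^*$ with $F_1\varphi^*=y$, such that $\varphi^*=1$ on $\{\eta<\lambda\}$ and $\varphi^*=0$ on $\{\eta>\lambda\}$. Let $S^*$ retain each $i$ independently with probability $\varphi^*(X^1_i)$. It consists of indices with the smallest values of $\eta$, so $|S|\ge|S^*|$ implies $m(S)\ge m(S^*)$.

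We have $\mathbb E\,m(S^*)=n\psi$, where $\psi=\int\varphi^*\min(f_1,f_\nu)$. By the triangle inequality in $L^2$,

$$\sqrt\psi\ge\sqrt{F_\nu\varphi^*}-d(\nu)\ge\sqrt{\theta\Gamma_t(y)}-\sqrt t .$$

Each of the following inequalities fails with probability at most $z^{-2}$:

$$|S^*|\le ny+z\sqrt{ny},\qquad \sqrt{m(S^*)}\ge\sqrt{n\psi}-z,\qquad \Big(\sum_{i\in S}T_i\Big)^{1/2}\ge\sqrt{m(S)}-z .$$

The first follows from Chebyshev's inequality and the second from (7). The third follows from (7) conditionally on the data and $S$.

Combine these with (8). Outside an event of probability $\delta+\sqrt{nt}+3z^{-2}$, the inequality $|S|\ge ny+z\sqrt{ny}$ implies $\sqrt U\ge\sqrt{\theta n\Gamma_t(y)}-\sqrt{nt}-2z$. Letting $\theta\uparrow1$ proves the theorem. ∎

### A.4 Proof of Theorem 3

For $s\in(0,1/4]$ and $h$ with values in $[0,1/4]$, put $\bar s=s+4s^2$ and

$$\Lambda(\varphi,h,s)=\max_{\nu\in\Delta}\big[F_1(h+4h^2)+F_\nu(\bar s\varphi-h+4h^2)\big].$$

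A hat indicates that a quantity is computed from the pilots. We need two lemmas.

**Lemma A.1.** *If $H^2(\hat F_j,F_j)\le\varepsilon$ for all $j$, then $\mathbb E[1/W]\le L\exp\big(n(\hat\Lambda(\varphi,h,s)+4\varepsilon)\big)$.*

*Proof.* Let $a$ be a function with $|a|\le1/4$. Put $b=a/(1-a)$, so that $|b|\le1$, and put $e=\sqrt{f_j}-\hat f_j^{1/2}$. Then

$$F_jb-\hat F_jb=\int b\,\big(2\hat f_j^{1/2}e+e^2\big)\le\hat F_jb^2+2\varepsilon .$$

Also $b+b^2=a+a^2(2-a)/(1-a)^2\le a+4a^2$. Therefore

$$F_j\Big(\frac1{1-a}\Big)=1+F_jb\le\exp\big(\hat F_j(a+4a^2)+2\varepsilon\big).$$

Apply this with $a=h$ for $j=1$. For $j\ge2$, apply it with $a=s\varphi-h$, for which $a^2\le s^2\varphi+h^2$.

Now $1/W\le E_1^{-1}(1+\sum_{j\ge2}E_j^{-1})$. The $L$ terms on the right correspond to the $L$ vertices of $\Delta$. By independence, each has expectation at most $\exp(n(\hat\Lambda+4\varepsilon))$. ∎

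**Lemma A.2.** *For all $F_1,\dots,F_L$, $\varphi$ and $\tau>0$, there are $s\in(0,1/4]$ and $h:\mathcal X\to[0,1/4]$ such that*

$$\frac{\Lambda(\varphi,h,s)+\tau}{\log(1+s)}\le\Big(\sqrt{u_{16\tau}(\varphi)}+3\sqrt\tau\Big)^2 .$$

*Proof.* Fix $s$. The expression maximized in $\Lambda$ is affine in $\nu$. It is convex and norm-continuous in $h$, hence weakly lower semicontinuous. For fixed $\nu$, the choice $h=(f_\nu-f_1)_+/(8(f_\nu+f_1))$ gives it the value

$$\bar sF_\nu\varphi-\frac1{16}\int\frac{(f_\nu-f_1)_+^2}{f_\nu+f_1}\le\bar sF_\nu\varphi-\frac{d(\nu)^2}{16}.$$

By the minimax theorem, there is a single $h$ with

$$\Lambda(\varphi,h,s)\le\max_{\nu\in\Delta}\Big[\bar sF_\nu\varphi-\frac{d(\nu)^2}{16}\Big]. \tag{9}$$

Let $t=16\tau$ and $u=u_t(\varphi)$. The convex program defining $u$ is strictly feasible at $\nu=0$. It therefore has a Lagrange multiplier $\sigma\ge0$, so that

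$$F_\nu\varphi\le u+\sigma\big(d(\nu)^2-t\big)\qquad\text{for all }\nu\in\Delta .$$

Whenever $\bar s\sigma\le1/16$, substituting this into (9) gives

$$\Lambda+\tau\le\bar su+\tau(1-16\bar s\sigma). \tag{10}$$

Let $s_0=\min(1/4,\sqrt{\tau/u})$, with $s_0=1/4$ if $u=0$. Take the largest $s\le s_0$ with $\bar s\sigma\le1/16$. Either $s=s_0$, or the last term of (10) vanishes.

We have $1/\log(1+s)\le1/s+1/2$, and $(1+4s)(1+s/2)\le1+5s$ for $s\le1/4$. In both cases, therefore,

$$\frac{\Lambda+\tau}{\log(1+s)}\le u(1+5s_0)+\frac\tau{s_0}+\frac\tau2\le u+6\sqrt{u\tau}+\frac92\tau\le(\sqrt u+3\sqrt\tau)^2. \qquad∎$$

*Proof of the theorem.* Let $\varphi$ minimize $\hat u_{16\tau}$ subject to $\hat F_1\varphi\ge(\sqrt y-\sqrt\varepsilon)_+^2$. Obtain $(h,s)$ by applying Lemma A.2 to the pilots. By Lemma A.1 and Markov's inequality, $\log(1/(\delta W))\le n(\hat\Lambda+\tau)$ with probability at least $1-\beta$. On this event,

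$$\sqrt{U/n}\le\sqrt{\hat u_{16\tau}(\varphi)}+3\sqrt\tau. \tag{11}$$

It remains to compare the pilots with the truth. For finite measures $F,G$ and $0\le g\le1$, the triangle inequality gives $|\sqrt{Fg}-\sqrt{Gg}|\le H(F,G)$. In particular, $\sqrt{F_1\varphi}\ge\sqrt y-2\sqrt\varepsilon$.

By joint convexity of $H^2$, we have $H^2(\hat F_\nu,F_\nu)\le\varepsilon$ for all $\nu\in\Delta$. Hence $d(\nu)\le\hat d(\nu)+2\sqrt\varepsilon\le\hat d(\nu)+\sqrt\tau$, and so $\hat N_{16\tau}\subset N_{25\tau}$.

Let $\varphi^\circ$ attain $\Gamma_{25\tau}(y)$. It is feasible in the program defining $\varphi$. Therefore

$$\sqrt{\hat u_{16\tau}(\varphi)}\le\sqrt{\hat u_{16\tau}(\varphi^\circ)}\le\sqrt{\Gamma_{25\tau}(y)}+\sqrt\varepsilon .$$

Substituting this into (11) completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

Point (a): By Theorem 1 and a union bound, with probability at least $1-\delta$ we have $V(S_m)\le U_m$ for all $m\le n$. Hence $\hat S$ is $(\alpha,\delta)$-pure.

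For the yield, write $y^*=y^*(\alpha)$. We may assume $y^*>\zeta$, and then $\alpha>\alpha_0$. Take $y\in(y^*-\zeta,y^*)$. Since $\Gamma_0(y)/y$ is nondecreasing, there are $y_0<y<y_1$ with $\Gamma_0(y_0)<\alpha y_0$ and $\Gamma_0(y_1)\le\alpha y_1$. By convexity, $\Gamma_0(y)<\alpha y$.

Choose $y'\in(y^*-\zeta,y)$ with $\Gamma_0(y)<\alpha y'$, and let $\varphi$ attain $\Gamma_0(y)$. By Lemmas 2 and A.2, there are $\tau>0$, $h$ and $s$ such that

$$F_1\varphi>y',\qquad \frac{\Lambda(\varphi,h,s)+\tau}{\log(1+s)}<\alpha y' .$$

Both left-hand sides are continuous in $s$ and in $(\varphi,h)$ for the $L^1(\mu)$ norm. The enumerated triples are dense, so some fixed triple, with index $m$, satisfies both inequalities.

By the law of large numbers, $|S_m|\ge ny'$ with probability tending to one. By Lemma A.1 with $\varepsilon=0$,

$$\mathbb P\big[\log(1/W_m)>n(\Lambda(\varphi_m,h_m,s_m)+\tau/2)\big]\le Le^{-n\tau/2}.$$

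Also, $\log(m(m+1)/\delta)\le n\tau/2$ for large $n$. So with probability tending to one, $U_m\le\alpha ny'\le\alpha|S_m|$, and then $|\hat S|\ge ny'$.

Point (b): We may assume $y^*+\zeta\le1$. Take $y\in(y^*,y^*+\zeta)$, so that $\Gamma_0(y)>\alpha y$. Fix a large $z$, and let $m=\lceil ny+z\sqrt{ny}\rceil$.

If $|S|\ge m$, let $S'$ be a uniformly chosen subset of $S$ of size $m$. Otherwise let $S'=\emptyset$. Put $U'=\alpha m+z\sqrt m$. A hypergeometric variable with $m$ draws has variance at most $m$, so $(S',U')$ is a certified selection at level $\delta+z^{-2}$.

For large $n$, we have $\sqrt{U'}<\sqrt{n\Gamma_0(y)}-2z$ and $m\le n(y^*+\zeta)$. Theorem 2 with $t=0$ then gives $\mathbb P[|S|\ge m]\le\delta+4z^{-2}$. Let $z\to\infty$. ∎

### B.2 Proof of Theorem 5

By Lemma 1, $\nu^*\in N_0$ and $F_{\nu^*}\ge rF_1$. Thus $\Gamma_0(y)\ge ry$, and $\alpha_0\ge r$.

Now assume joint irreducibility. We show that $F_\nu\le F_{\nu^*}$ *as measures* for every $\nu\in N_0$. Write $F_{\nu^*}-F_\nu=\sum_la_lP_l$, where $a_l=\sum_{j\ge2}(\nu^*_j-\nu_j)\pi_{jl}$.

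For $l\ge2$, we have $a_l=\pi_{1l}-\sum_j\nu_j\pi_{jl}$. This is the coefficient of $P_l$ in the nonnegative measure $F_1-F_\nu$, so $a_l\ge0$.

For $j\ge2$, the identity $(\Pi B)_{j1}=0$ reads $\pi_{j1}=\sum_{l\ge2}\pi_{jl}(-B_{l1}/B_{11})$. Consequently

$$a_1=\sum_{l\ge2}a_l\,\frac{-B_{l1}}{B_{11}}\ge0 ,$$

which proves the claim.

It follows that $u_0(\varphi)=F_{\nu^*}\varphi=(1-r)Q\varphi+rF_1\varphi$ for every $\varphi$. In (5) we may scale $\varphi$ down until $F_1\varphi=y$. Hence $\Gamma_0(y)=(1-r)\Gamma^{\rm or}(y)+ry$, which is (6).

Finally, let $b=\inf_{y>0}\Gamma^{\rm or}(y)/y$. Then $Q-bF_1$ is a nonnegative measure whose coefficient on $P_1$ is $-b\pi_{11}$. Since $\pi_{11}>0$, joint irreducibility forces $b=0$. Thus $\alpha_0=r$. ∎

### B.3 Proof of Theorem 6

Point (a): Generate each member of sample $j$ by running the contamination chain from $j$, letting $Y$ be its final state, and drawing $X\sim P_Y$. Mark each jump into state 1 independently with probability $\gamma\in(0,1)$. Call the observation *marked* if its path contains a marked jump. Let $Y'$ be the origin of the first marked jump, or $Y'=Y$ if there is none. A marked observation has $Y'\ne1$.

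By the Markov property, the pairs $(X,Y')$ again follow model (1). The new chain has jump probabilities $(1-\gamma)K_{j1}$ into state 1, and its other jump probabilities are unchanged. The new class distributions are

$$P'_j=\frac{(1-\kappa_j)P_j+\gamma K_{j1}F_1}{1-\kappa_j+\gamma K_{j1}} .$$

The new mixing matrix has the form (2), so it is recoverable.

For a chain started at 1, the number $R$ of returns to 1 satisfies $\mathbb P[R=m]=(1-r)r^m$. It is independent of the final excursion, and hence of $(X,Y)$. Put $p=(1-\gamma)\,\mathbb E(1-\gamma)^R$. Conditioning on whether a return occurs gives $\mathbb E(1-\gamma)^R=1-r+rp$.

Thus, given $(X,Y)$, a member of sample 1 is marked with probability exactly $r(1-p)$. A chain started elsewhere either never visits 1, or makes $1+R$ jumps into 1. So, given $(X,Y)$, any observation is unmarked with probability at least $p$.

As $\gamma$ varies, $p$ covers $(0,1)$. Fix $p<1-\alpha/r$. Run the procedure twice with the same randomness, answering queries once with $Y$ and once with $Y'$. Call the outputs $S$ and $S'$.

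Condition on all pairs $(X,Y)$ and on the randomness. This fixes $S$ and the queries of the first run, while the marks remain independent across observations. With probability at least $p^k$, no queried observation is marked, and then $S'=S$.

Independently of this event, each unqueried member of $S$ is marked with probability $r(1-p)>\alpha$. By Chebyshev's inequality, more than $\alpha|S|$ of them are marked with probability $1-o(1)$, uniformly over $|S|\ge m_n$. Purity in the new model therefore gives

$$\delta\ge p^k\,(1-o(1))\,\mathbb P[|S|\ge m_n].$$

Let $n\to\infty$, and then $p\uparrow1-\alpha/r$.

Point (b): For $j\ge2$, let $\theta_j=\mathbb P[Y^j_1\ne1\mid X^j_1\in C_1]$, with $\theta_j=0$ if $q_{j1}=0$. We claim that if $q_{jj}>c$ for all $j\ge2$, then

$$Q(C_1)\le\sum_{j\ge2}\frac{q_{1j}q_{j1}}{q_{jj}-c}\,\theta_j. \tag{12}$$

For recoverable $\Pi$, Lemma 1 gives $Q(C_1)=\sum_j\nu^*_jq_{j1}\theta_j$, and (3) gives $\nu^*_jq_{jj}\le q_{1j}$. This proves (12) with $c=0$.

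For the second class, we have

$$\pi_{jj}P_j(C_1)\le q_{j1}\theta_j,\qquad \pi_{1j}P_j(C_j)\le q_{1j},\qquad \pi_{jj}P_j(C_j)\ge\pi_{jj}-(1-q_{jj})\ge q_{jj}-\tfrac12 .$$

Multiplying the first two inequalities and dividing by the third bounds $\pi_{1j}P_j(C_1)$ by the $j$th term of (12). Summing over $j$ proves the claim.

We now define the procedure. Let $\hat q_{jl}$ be the empirical frequencies, and put

$$e=\sqrt{\frac{\log(3L^2(n+1)/\delta)}{2n}},\qquad \delta_n=\frac{n\delta}{n+1},\qquad \hat w_j=\frac{(\hat q_{1j}+e)(\hat q_{j1}+e)}{\hat q_{jj}-c-e},\qquad \hat w=\sum_{j\ge2}\hat w_j .$$

If some denominator is nonpositive, return $U=n$. Otherwise run $k$ rounds. In each round, draw $J=j$ with probability $\hat w_j/\hat w$, and query the first unqueried member of sample $J$ that lies in $C_1$. The round *passes* if such a member exists and its true label is 1. Return

$$U=\begin{cases}n\big(e+\hat w(1-\delta_n^{1/k})\big)&\text{if }k\ge1\text{ and all rounds pass},\\ n(e+\hat w)&\text{otherwise.}\end{cases}$$

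By Hoeffding's inequality, outside an event of probability $\delta/(n+1)$, all $|\hat q_{jl}-q_{jl}|\le e$ and $V(S)\le n(Q(C_1)+e)$. If the denominators are positive, (12) then applies and gives

$$V(S)\le n(e+\hat w\bar\theta),\qquad \bar\theta=\sum_j\frac{\hat w_j\theta_j}{\hat w}\le1 .$$

Condition on the regions in which all the observations fall. This fixes $\bar\theta$. Given the earlier rounds, each round passes with probability at most $1-\bar\theta$. So for $k\ge1$, the probability that $\bar\theta>1-\delta_n^{1/k}$ and all rounds pass is at most $\delta_n$. Altogether, $\mathbb P[V(S)>U]\le\delta/(n+1)+\delta_n=\delta$.

If all $q_{jj}>c$, then $\hat w\to w$ in probability, which gives the first bound on $U/n$. It also gives the second when $w=0$.

Suppose finally that $w>0$ and $P_j(C_1)=0$ for all $j\ge2$. Every queried label then equals 1 almost surely. Indices with $q_{j1}=0$ are drawn with vanishing probability. Each remaining sample has at least $k$ members in $C_1$ with probability tending to one. So all rounds pass with probability tending to one, which gives the second bound. ∎

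### B.4 Proof of the remark in Section 4.2

The proofs of Theorems 2, 4(b) and 6(a) invoke validity only at alternative models $(\Pi',P')$ whose class distributions are dominated by $\sum_jF_j$. Let $x_1,\dots,x_L$ be the null points, and let $D_j$ be the point mass at $x_j$.

For $\lambda\in(0,1)$, the distributions $(1-\lambda)P'_j+\lambda D_j$ are jointly irreducible, as one sees by evaluating a linear combination at each $\{x_j\}$. The joint law of the data and the true labels under this perturbed model is within total variation distance $Ln\lambda$ of that under $(\Pi',P')$. Letting $\lambda\downarrow0$ at fixed $n$ shows that validity on jointly irreducible models implies validity at $(\Pi',P')$. ∎

## References

M. Bashari, M. Sesia and Y. Romano (2025). Robust conformal outlier detection under contaminated reference data. *ICML*.

G. Blanchard, G. Lee and C. Scott (2010). Semi-supervised novelty detection. *JMLR* 11.

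G. Blanchard and C. Scott (2014). Decontamination of mutually contaminated models. *AISTATS*.

P. Chen, B. Liao, G. Chen and S. Zhang (2019). Understanding and utilizing deep neural networks trained with noisy labels. *ICML*.

S. Dasgupta, M. Littman and D. McAllester (2001). PAC generalization bounds for co-training. *NIPS*.

X. de Juan, S. Mazuelas, Y. Zhu and C. Scott (2026). Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.

C. Dellacherie, S. Martínez and J. San Martín (2014). *Inverse M-Matrices and Ultrametric Matrices*. Springer.

D. Donoho (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16.

D. Donoho and R. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

J. Elias and S. Gygi (2007). Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. *Nature Methods* 4.

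A. Goldenshluger, A. Juditsky and A. Nemirovski (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics* 9.

E. Katsevich and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics* 48.

J. Katz-Samuels, G. Blanchard and C. Scott (2019). Decontamination of mutual contamination models. *JMLR* 20.

X. Li, T. Liu, B. Han, G. Niu and M. Sugiyama (2021). Provably end-to-end label-noise learning without anchor points. *ICML*.

A. Marandon, L. Lei, D. Mary and E. Roquain (2024). Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics* 52.

C. Northcutt, L. Jiang and I. Chuang (2021). Confident learning: estimating uncertainty in dataset labels. *JAIR* 70.

C. Scott (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.

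M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Y. Wang, Y. Fu and X. Sun (2023). Knockoffs-SPR: clean sample selection in learning with noisy labels. arXiv:2301.00545.

C. Yu, H. Wei and B. Jing (2026). Robust conformalized selection with noisy responses. arXiv:2607.22985.
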